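\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[title]{appendix}

\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{proposition}{{\sc Proposition}}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sd}{s_{\rm depth}}
\newcommand{\sbr}{s_{\rm breadth}}
\allowdisplaybreaks

\begin{document}

\title{Learning by Throttling: What Experiments with Breadth and Depth Caps Reveal about Distorted Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner hears messages that were relayed, and repeatedly rewritten, on their way from scarce sources. All she knows about the rewriting is that it is stationary and affects each relay with probability at most $\mu$. We determine when a platform that never reads messages can enable her to learn the truth. No uniform cap on breadth or depth does so, but caps that \emph{differ across channels} can. If the number of possible messages is bounded, breadth caps that block a vanishing share of traffic attain the threshold that applies under known symmetric noise. For arbitrarily rich messages we find, in closed form, the sharp frontier between breadth, depth and the scarcity of sources over all content-blind policies. A weighted vote across channels with different depth caps attains it. We also find the sharp frontier for a platform that can cap only breadth. In sufficiently broad networks, varying depth caps overcomes every distortion whenever $\mu<1/2$, while varying breadth caps does so if and only if $\mu<1/4$.
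\end{abstract}

\thispagestyle{empty}
\setcounter{page}{0}\newpage

\begin{quote}
\emph{Falsehood flies, and the truth comes limping after it.}\hfill Jonathan Swift

\medskip
\emph{To find out what happens to a system when you interfere with it you have to interfere with it (not just passively observe it).}\hfill George Box
\end{quote}

\section{Introduction}

On most questions of fact, few people have first-hand knowledge. Everyone else hears accounts that have been shortened, embellished or slanted by a long line of intermediaries. The platforms that carry these accounts often cannot read them, or prefer not to judge them. They can still limit how widely a message is forwarded (breadth), and sometimes how many times (depth). How much of the truth can be recovered with these instruments alone? Is one instrument as good as the other?

\citet{jmm2020} brought these instruments into a model of noisy relay with two possible messages. They showed that slight uncertainty about the direction of mutations prevents any learning from distant sources, and proposed caps as a way to obtain partial learning from nearby ones. When sources are scarce, however, there are no nearby sources to fall back on. Real messages also come in far more than two versions, so the learner's uncertainty concerns a whole process of rewriting and not just two rates.

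We show that caps can deliver full learning in spite of both difficulties, provided that they are used as an experiment. The platform divides its traffic into channels and caps the channels differently. Each channel then carries a different mix of short and long chains. Comparing channels shows the learner what relaying does to a message, and she can extrapolate back to what the sources said. We allow any finite set of messages and any stationary pattern of rewriting and selective dropping, subject only to a bound $\mu$ on how often these occur. We characterize when learning is possible uniformly over all such patterns.

First, if the number of possible messages is bounded, an almost invisible experiment is enough. A bounded number of breadth caps, which together block a vanishing share of messages, attain the same threshold as a learner who faces known symmetric noise and sees the route of every message.

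Next, we remove the bound on the set of messages. Intermediaries can then respond to one another's wording, and so can coordinate their distortions. We derive the sharp threshold over all content-blind policies in closed form, and show that an experiment with depth caps attains it. The critical breadth is the same as with known symmetric noise, but the network must be deeper. When breadth exceeds its critical level by a fraction $\varepsilon$, the required depth grows like $\exp(\text{const}/\sqrt{\varepsilon})$, compared with $1/\varepsilon$ for a bounded set of messages. Long chains are thus a resource: they are what allows the learner to measure the distortion.

Finally, we derive the sharp threshold for a platform that cannot track depth and can only cap breadth. With rich messages the two instruments are not equivalent. Given enough breadth, depth caps cope with any $\mu<1/2$. Breadth caps cope with any $\mu<1/4$, and from $\mu=1/4$ onward there is uncertainty about the noise under which no breadth experiment reveals anything, however broad the network.

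\paragraph{Some Background}

Rich sets of messages are the empirically relevant case. \citet{adamic2016} found individual memes with over one hundred thousand variants, and \citet{jmm2020} leave richer signal structures as a direction for research.

The closest work is that paper and its sequel, \citet{jmm2026}. Both study two messages. The sequel observes that a learner who could separate messages from distances $t$ and $t+1$ would be better able to identify the two mutation rates. It points to removing the noise, or informing people about it, as the available remedies. We build on its observation, and show that neither distances nor rates need to be known. The benchmark threshold below comes from Lemma 1 of \citet{jmm2020}, and has the form of the bound of \citet{kesten1966} for broadcasting on trees \citep[see][]{evans2000}. Fragility of learning under an uncertain signal process is also the theme of \citet{acemoglu2016}. Strategic sharing and platform design are studied in different models by \citet{bloch2018}, \citet{acemoglu2024} and \citet{dasaratha2022}.

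Several of our methods have a history. Varying the amount of noise in order to extrapolate to none is used for measurement error \citep{cook1994} and in quantum computing \citep{li2017,temme2017}. Analyzing linear estimators through an extremal problem for analytic functions follows work on population recovery \citep{moitra2013,polyanskiy2017}. The interpolation step for bounded sets of messages is in the spirit of the power sum method of \citet{turan1984}. Weighted Fekete points and extremal Blaschke products are standard tools of approximation theory \citep{saff1997,fisher1980}.

\section{A Model of Relaying with Rich Messages}\label{model}

The state is $\omega\in\{0,1\}$, and equals 1 with prior probability $\theta\in(0,1)$.

The learner is the root of a tree of depth $T$ with $d^t$ nodes at distance $t=0,\ldots,T$. Each node independently originates a Poisson number of messages with mean $r$. Messages travel toward the root and, given the state and the noise process, evolve independently of one another. Sources are scarce:
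\[
r=e^{-sT},
\]
where the \emph{scarcity} $s>0$ is fixed as $T$ grows. Equivalently, $r$ tends to zero and the network has depth $T=\log(1/r)/s$.

A \emph{language} is a finite set of messages. Each message $m$ has a conclusion that anyone can read off. We write $v(m)=1$ if it concludes that the state is 1, and $v(m)=-1$ otherwise. In state $\omega$, an original message is drawn from a distribution $\nu_\omega$ on messages with the correct conclusion.

On each link, a message is lost with probability $1-p$ regardless of content. Otherwise $m$ becomes $m'$ with probability $Q(m,m')$, where
\[
Q=(1-\mu)I+\mu K,\qquad \mu\in(0,1/2).
\]
Here $K$ is any nonnegative matrix with row sums at most one, and missing probability represents content-dependent dropping. Thus $\mu$ is only an upper bound on the rate of distortion. The matrix $K$ can describe mistakes, exaggeration, ideologues, or agents who use wording to signal to later agents. A language together with $(\nu_0,\nu_1,K)$ is a \emph{noise process}. The learner knows $d,T,r,p$ and $\mu$, but not the noise process.

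Let
\[
D\equiv pd\qquad\text{and}\qquad M\equiv 1-2\mu .
\]
We call $D$ the effective breadth, and assume that $D>1$.

A \emph{content-blind policy} is any rule, possibly random, for blocking messages and for attaching labels that the learner sees. It may use everything about traffic, including the origin and route of every message, but not what messages say. The learner observes the full text and the label of each message that reaches her. As in \citet{jmm2020}, the noise process is the same on every link and is unaffected by policy.

A \emph{breadth cap} $q\in(0,1]$ lets each message cross each link with probability $q$, independently, so that average breadth falls to $qd$. A \emph{depth cap} $\tau$ blocks messages that would travel more than $\tau$ links. A \emph{uniform cap} applies one pair $(q,\tau)$ to all messages and uses no labels.

In an \emph{experiment} with $n$ channels, each message is assigned at its origin to a uniformly random channel, and the learner sees the channel through which it arrives. One can think of channels as separate groups or services. A \emph{breadth experiment} gives each channel its own breadth cap and does not cap depth. It does not require anyone to count how often a message has been forwarded. A \emph{depth experiment} gives each channel its own depth cap and does not cap breadth.

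The \emph{tally} of a channel is the sum of $v(m)$ over the messages that it delivers. A \emph{weighted vote} guesses the state from the sign of a fixed linear combination of the tallies. Weights may be negative.

Fix a class of policies and a class of noise processes. We say that \emph{learning is possible} if there are policies and guessing rules, one for each $T$, whose error probability tends to zero uniformly over both states and all noise processes in the class. \emph{Learning is precluded} if there are priors over noise processes in the class, one for each $T$ and independent of the state, such that under every sequence of policies the Bayesian posterior converges in probability to $\theta$. A number $s^*\geq0$ is a \emph{threshold} if learning is possible for $0<s<s^*$ and precluded for $s>s^*$. The depth needed for learning is then $\log(1/r)/s^*$ to first order.

\section{Learning When the Language Is Bounded}\label{bounded}

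\subsection{The Failure of Uniform Caps}

We start by adapting the impossibility argument of \citet{jmm2020} to capped networks with scarce sources.

\begin{proposition}\label{uniform}
Under uniform caps, learning is precluded for every $s>0$, even with two messages.
\end{proposition}

Proofs of the propositions are in Appendix \ref{app:proofs}. They use lemmas from Appendices \ref{app:tallies} and \ref{app:extremal}.

A tight cap leaves the learner with no messages. Any cap loose enough to let messages through admits mostly distant ones, whose content reflects the unknown bias.

\subsection{Restoring Learning with a Small Experiment}

To see why variation in caps helps, take two messages that mutate at rates $\mu_{01},\mu_{10}\in(0,\mu]$. Let $\rho=\mu_{01}/(\mu_{01}+\mu_{10})$. A message arriving through a channel with breadth cap $q$ concludes 1 with probability
\[
\rho+(\omega-\rho)\,e(q),
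\]
where $e(q)$ is the mean of $(1-\mu_{01}-\mu_{10})^t$ over the distances $t$ of arriving messages. Tightening the cap raises $e(q)$. So, whatever $\rho$ may be, \emph{the true conclusion is the one that gains share when forwarding is throttled}.

With more messages the response need not be monotone, but a few more channels suffice.

\begin{proposition}\label{finite}
Fix $k\geq2$ and consider noise processes with at most $k$ messages. If $DM^2\leq1$, then learning is precluded for every $s>0$ under all content-blind policies. If $DM^2>1$, then
\[
s_0\equiv\log(DM^2)
\]
is a threshold both for breadth experiments and for all content-blind policies. For $s<s_0$, it suffices to use $2k$ channels with caps $q_i=1-i/(T+1)^2$, $i=1,\ldots,2k$. These block any given message with probability at most $2k/(T+1)$.
\end{proposition}

Above $s_0$, learning fails even under known symmetric noise. Thus a policy that leaves nearly all traffic untouched removes the entire effect of uncertainty on the threshold.

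From now on we assume that $DM^2>1$.

\section{Learning When the Language Is Unrestricted}\label{rich}

We now consider all noise processes, with no bound on the language. Wording can then record how often a message has been rewritten, and successive rewrites can be arranged to cancel the trace that the state leaves in the data.

\subsection{The Limit of Content-Blind Policies}

Define $\alpha,\beta>0$ by
\begin{equation}\label{ab}
\cosh\alpha=\frac{DM+1}{2(1-\mu)\sqrt D},\qquad
\cosh\beta=\frac{(1-\mu)^2+\mu^2-1/D}{2\mu(1-\mu)}.
\end{equation}
Both right-hand sides exceed one because $DM^2>1$. Let $h=\alpha+\beta$.

\begin{proposition}\label{depth}
Consider all noise processes. Then
\begin{equation}\label{sdepth}
\sd\equiv 4\pi\sum_{j=0}^{\infty}\frac{\sin(\pi\beta/h)}{\cosh\big((2j+1)\pi^2/h\big)-\cos(\pi\beta/h)}
\end{equation}
is a threshold both for depth experiments and for all content-blind policies, and $0<\sd<s_0$. For $s<\sd$, a weighted vote across $T+1$ channels has an error probability that is exponentially small in $T$.
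\end{proposition}

The same weights work for every language and every distortion. The learner never estimates $K$, and she reads nothing but conclusions. Above the threshold, even the full text and route of every message are of no use to her.

A rich language can be costly. With $\mu=0.1$ and $D=5$, we have $s_0\approx1.16$ and $\sd\approx0.40$, so the network must be about three times as deep as for a bounded language. With $D=2$, we have $s_0\approx0.247$ and $\sd\approx0.0091$, and the factor is about 27.

The intuition is as follows. Whatever the language, the eigenvalues of $Q$ lie in the complex disc with center $1-\mu$ and radius $\mu$. An eigenvalue $\lambda$ contributes a term proportional to $\lambda^t$ to the mean conclusion at distance $t$, while sampling error at that distance is proportional to $D^{-t/2}$. The learner therefore needs a polynomial that is close to one on the disc of eigenvalues, so that it undoes every distortion. It must also be very small on the disc of radius $D^{-1/2}$ around zero, so that it suppresses sampling error. The two discs are disjoint exactly when $DM^2>1$, and (\ref{sdepth}) measures how well polynomials of degree $T$ can separate them.

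\subsection{When Only Breadth Can Be Capped}

The threshold for breadth experiments is the value of a design problem. Index a breadth cap $q$ by $x=1/(qD)$, and let $\sigma$ be a measure describing how channels are spread over values of $x$. Put $z(x)=\mu/(1-\mu-x)$ and, for complex $\zeta$ with $|\zeta|=1$,
\begin{equation}\label{kernels}
G(x,y)=\log\left|\frac{1-z(x)\overline{z(y)}}{z(x)-z(y)}\right|,\qquad
P_y(\zeta)=\frac{1-|z(y)|^2}{|\zeta-z(y)|^2}.
\end{equation}
Write $G^\sigma(x)=\int G(x,y)\,d\sigma(y)$ and $P^\sigma(\zeta)=\int P_y(\zeta)\,d\sigma(y)$. Call a finite positive measure $\sigma$ \emph{admissible} if
\begin{equation}\label{admissible}
1-P_0(\zeta)+P^\sigma(\zeta)>0\quad\text{whenever }|\zeta|=1 .
\end{equation}
Let
\begin{equation}\label{sbreadth}
\sbr\equiv\max\left\{0,\ \sup_\sigma\ \inf_{x\in\supp\sigma}\ 2\left[\log\frac{M-(1-\mu)x}{\sqrt x\,(1-\mu-x)}-G^\sigma(x)\right]\right\},
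\end{equation}
where the supremum is over admissible measures with compact support in $[1/D,M)$. Admissibility says that there are enough channels to undo every distortion. The term $G^\sigma$ is the statistical cost of having to compare channels with similar caps.

\begin{proposition}\label{breadth}
Consider all noise processes. Then $\sbr$ is a threshold for breadth experiments with any number of channels. For $s<\sbr$, a weighted vote across $O(T)$ channels has an error probability that is exponentially small in $T$.
\end{proposition}

\subsection{Breadth Caps versus Depth Caps}

We do not have a closed form for (\ref{sbreadth}), but it yields a precise comparison of the two instruments.

\begin{proposition}\label{compare}
The thresholds satisfy $\sbr\leq\sd$. Moreover:
\begin{enumerate}
\item (Tolerable distortion) There is a breadth at which $\sbr>0$ if and only if $\mu<1/4$.
\item (Broad networks) As $D\to\infty$,
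\[
\frac{\sd}{\log D}\to1-2\mu\qquad\text{and}\qquad\frac{\sbr}{\log D}\to\max\{1-4\mu,\,0\}.
\]
\item (Narrow networks) Fix $\mu$ and let $DM^2=1+\varepsilon$. Then $\sbr=0$ for all small $\varepsilon>0$, while as $\varepsilon\downarrow0$,
\[
\sd\sim8\pi\sin\left(\frac{\pi\mu}{1-\mu}\right)\exp\left(-\pi^2\sqrt{\frac{\mu}{(1-\mu)\,\varepsilon}}\right).
\]
\end{enumerate}
\end{proposition}

Here is an informal account of the number $1/4$. In a very broad network, extrapolating back to the sources turns out to require the mean conclusions at the outermost fraction $2\mu$ of distances. About $rD^{(1-2\mu)T}$ messages come from the nearest of these distances. A depth experiment can isolate those messages, so it only needs their number to be large. This gives $s<(1-2\mu)\log D$.

A breadth experiment always receives them mixed with messages from distance $T$. Their number must then exceed the sampling error in the total, which is about $\sqrt{rD^T}$. This gives $s<(1-4\mu)\log D$. Once $\mu\geq1/4$, additional breadth adds noise at least as fast as it adds the information that the learner needs.

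\section{Concluding Remarks}

A cap that is applied uniformly cannot produce learning from scarce sources. Caps that vary across channels can, and the propositions give the thresholds at which they do. They also identify the value of tracking depth. It does not improve the threshold when the language is bounded. With a rich language, it can be decisive when the network is narrow or distortion is frequent.

The results have limits. We determine exponential rates and do not treat the case in which $s$ equals the threshold. The weights rely on knowing the network and the caps precisely. We also retain two assumptions of \citet{jmm2020}: messages are distorted independently, and the process is stationary. Some form of stationarity is essential. Agents who could condition on the distance a message has traveled could steer its mean conclusion to zero within a bounded number of links and hold it there. A platform that runs such experiments should therefore keep distances and channel assignments from users at the time they forward.

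\begin{thebibliography}{99}\small

\bibitem[Acemoglu et al.(2016)]{acemoglu2016} Acemoglu, D., V. Chernozhukov, and M. Yildiz (2016). ``Fragility of Asymptotic Agreement under Bayesian Learning.'' \emph{Theoretical Economics} 11, 187--225.

\bibitem[Acemoglu et al.(2024)]{acemoglu2024} Acemoglu, D., A. Ozdaglar, and J. Siderius (2024). ``A Model of Online Misinformation.'' \emph{Review of Economic Studies} 91, 3117--3150.

\bibitem[Adamic et al.(2016)]{adamic2016} Adamic, L., T. Lento, E. Adar, and P. Ng (2016). ``Information Evolution in Social Networks.'' \emph{Proceedings of WSDM}.

\bibitem[Armitage and Gardiner(2001)]{armitage2001} Armitage, D., and S. Gardiner (2001). \emph{Classical Potential Theory}. Springer.

\bibitem[Bloch et al.(2018)]{bloch2018} Bloch, F., G. Demange, and R. Kranton (2018). ``Rumors and Social Networks.'' \emph{International Economic Review} 59(2).

\bibitem[Cook and Stefanski(1994)]{cook1994} Cook, J., and L. Stefanski (1994). ``Simulation-Extrapolation Estimation in Parametric Measurement Error Models.'' \emph{Journal of the American Statistical Association} 89, 1314--1328.

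\bibitem[Dasaratha and He(2022)]{dasaratha2022} Dasaratha, K., and K. He (2022). ``Learning from Viral Information.'' arXiv:2210.01267.

\bibitem[Evans et al.(2000)]{evans2000} Evans, W., C. Kenyon, Y. Peres, and L. Schulman (2000). ``Broadcasting on Trees and the Ising Model.'' \emph{Annals of Applied Probability} 10, 410--433.

\bibitem[Fisher and Micchelli(1980)]{fisher1980} Fisher, S., and C. Micchelli (1980). ``The $n$-Width of Sets of Analytic Functions.'' \emph{Duke Mathematical Journal} 47, 789--801.

\bibitem[Jackson et al.(2020)]{jmm2020} Jackson, M. O., S. Malladi, and D. McAdams (2020). ``Learning through the Grapevine: The Impact of Noise and the Breadth and Depth of Social Networks.'' arXiv:1812.03354, June 2020 draft. A later version appeared in \emph{PNAS} 119 (2022).

\bibitem[Jackson et al.(2026)]{jmm2026} Jackson, M. O., S. Malladi, and D. McAdams (2026). ``The Fragility of Social Learning with Noisy Messages.'' arXiv:2608.18283.

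\bibitem[Kesten and Stigum(1966)]{kesten1966} Kesten, H., and B. Stigum (1966). ``Additional Limit Theorems for Indecomposable Multidimensional Galton--Watson Processes.'' \emph{Annals of Mathematical Statistics} 37, 1463--1481.

\bibitem[Li and Benjamin(2017)]{li2017} Li, Y., and S. Benjamin (2017). ``Efficient Variational Quantum Simulator Incorporating Active Error Minimization.'' \emph{Physical Review X} 7, 021050.

\bibitem[Moitra and Saks(2013)]{moitra2013} Moitra, A., and M. Saks (2013). ``A Polynomial Time Algorithm for Lossy Population Recovery.'' \emph{Proceedings of FOCS}.

\bibitem[Polyanskiy et al.(2017)]{polyanskiy2017} Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017). ``Sample Complexity of Population Recovery.'' \emph{Proceedings of COLT}.

\bibitem[Saff and Totik(1997)]{saff1997} Saff, E., and V. Totik (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

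\bibitem[Temme et al.(2017)]{temme2017} Temme, K., S. Bravyi, and J. Gambetta (2017). ``Error Mitigation for Short-Depth Quantum Circuits.'' \emph{Physical Review Letters} 119, 180509.

\bibitem[Tur\'an(1984)]{turan1984} Tur\'an, P. (1984). \emph{On a New Method of Analysis and Its Applications}. Wiley.

\end{thebibliography}

\begin{appendices}

\section{What Tallies Reveal}\label{app:tallies}

Throughout the appendices, let $a=1-\mu$, $b=\mu$, $N=T+1$ and $\kappa=D^{-1/2}$. Note that $a-b=a^2-b^2=M$. Positive constants $c,C$ may change from line to line. They do not depend on $T$ or on the noise process.

Given a noise process and a state, let $g_j=\nu_\omega K^jv$ and $f_t=\nu_\omega Q^tv$. Then $g_0=2\omega-1$, $|g_j|\leq1$, and
\begin{equation}\label{binom}
f_t=\sum_{j=0}^t\binom tj a^{t-j}b^jg_j .
\end{equation}
For any bounded complex sequence $g$, define $f$ by (\ref{binom}) and let
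\[
A_g(x)=\sum_{t=0}^Tf_t\,x^{-t-1}.
\]
This depends only on $g_0,\ldots,g_T$, and does so linearly. By the binomial series, $A_g$ consists of the terms $x^{-1},\ldots,x^{-N}$ in the expansion at infinity of
\begin{equation}\label{Fg}
F_g(x)=\sum_{j\geq0}\frac{g_jb^j}{(x-a)^{j+1}} .
\end{equation}
Let $\mathcal C$ be the convex set of real vectors $(g_0,\ldots,g_T)$ with $g_0=1$ and all $|g_j|\leq1$. Every noise process gives a vector in $\mathcal C$ in state 1, and a vector in $-\mathcal C$ in state 0.

\begin{lemma}\label{estimate}
There are unbiased estimates of $A_g(x)$, linear in the tallies, as follows.
\begin{enumerate}
\item If $x\in[1/D,1]$ and one of the $n$ channels of a breadth experiment has cap $1/(xD)$, the root mean square error is at most $C\sqrt{nN}\,e^{sN/2}x^{-N/2}$.
\item If $|x|=\kappa$ and a depth experiment has caps $0,\ldots,T$, the root mean square error is at most $CN^2e^{sN/2}$.
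\end{enumerate}
\end{lemma}

\pf{Lemma \ref{estimate}}
A tally is a difference of independent Poisson variables, so its variance is the expected number of messages delivered.

In part 1, the tally $Y$ has mean $(r/n)\sum_tx^{-t}f_t=(r/n)xA_g(x)$ and variance at most $(r/n)Nx^{-T}$. Use $nY/(rx)$.

In part 2, the tally $Y_\tau$ has mean $(r/N)\sum_{t\leq\tau}D^tf_t$ and variance at most $rD^\tau$. With $Y_{-1}=0$, the variable $N(Y_t-Y_{t-1})/(rD^t)$ is unbiased for $f_t$ and has standard deviation at most $2Nr^{-1/2}\kappa^t$. Multiply by $x^{-t-1}$ and sum over $t$.\eproof

\begin{lemma}\label{hide}
Consider all noise processes, and let $g\in\mathcal C$ be given for each $T$.
\begin{enumerate}
\item If $r\sum_{t\leq T}D^tf_t^2\to0$, then learning is precluded under all content-blind policies.
\item If $\sup_{x\in[1/D,1]}r\,x^TA_g(x)^2\to0$, then learning is precluded under breadth experiments.
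\end{enumerate}
\end{lemma}

\pf{Lemma \ref{hide}}
It suffices to show that the total variation distance between the laws of the learner's observations in the two states tends to zero.

\emph{Step 1: conclusions.} Suppose that $K$ is stochastic, that the two states generate $g$ and $-g$, and that the learner sees conclusions but no other text. Consider a Poisson group of messages with expected size $\bar n$, whose tally has mean $\bar y$ in state 1 and $-\bar y$ in state 0. The counts of the two conclusions are independent Poisson variables with means $(\bar n\pm\bar y)/2$. The Hellinger affinity between their joint laws in the two states is
\[
\exp\left(-\bar n+\sqrt{\bar n^2-\bar y^2}\right)\geq\exp(-\bar y^2/\bar n).
\]
Affinities multiply over independent groups, so it is enough that $\sum\bar y^2/\bar n\to0$.

For part 1, give the learner all the traffic, and all the conclusions that would reach her, in the absence of blocking. She can then simulate any content-blind policy. Traffic is independent of the state because $K$ is stochastic, and the counts by distance and conclusion are sufficient. Grouping by distance gives $\sum\bar y^2/\bar n=r\sum_tD^tf_t^2$.

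For part 2, group by channel. A channel with $x=1/(qD)$ contributes
\[
\frac rn\cdot\frac{\big(xA_g(x)\big)^2}{\sum_{t\leq T}x^{-t}}.
\]
This is at most $(r/n)x^TA_g(x)^2$ if $x\leq1$, and at most $(r/n)N^2$ if $x>1$. The sum over the $n$ channels tends to zero.

\emph{Step 2: wording.} Let a message consist of a conclusion and a wording. There are $2NL$ wordings, partitioned into blocks of size $L$ indexed by $(o,j)\in\{-1,1\}\times\{0,\ldots,T\}$. A source uses the conclusion $o=2\omega-1$ and a uniform wording from block $(o,0)$. Given a wording in block $(o,j)$, the matrix $K$ draws a uniform wording from block $(o,j')$, where $j'=\min\{j+1,T\}$, and an independent conclusion with mean $o\,g_{j'}$. The two states then generate $g$ and $-g$.

Take the uniform prior over such indexed partitions. Let $Z$ be the number of messages that would arrive without blocking. Condition on the state, the traffic, and the blocks and conclusions of these messages. Their wordings are distinct with probability at least $1-Z^2/L$. Given that they are distinct, they form a uniform tuple of distinct wordings, by the symmetry of the prior. Choose $L$ so that $\mathbb E[Z^2]/L\to0$. Up to a vanishing error in total variation, the learner could then have generated the wordings herself, and Step 1 applies.\eproof

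\section{An Extremal Problem behind Both Thresholds}\label{app:extremal}

Let $\Lambda=\{x\in\mathbb C:|x-a|\leq b\}$, and let $\Omega$ be its complement in the Riemann sphere. The map $z(x)=b/(a-x)$ takes $\Omega$ onto the unit disc, and $G$ in (\ref{kernels}) is the Green function of $\Omega$. Write $G_y=G(\cdot,y)=-\log|B_y|$, where
\begin{equation}\label{blaschke}
B_y(x)=\frac{b\,(x-y)}{(a-x)(a-\bar y)-b^2},\qquad B_\infty(x)=\frac b{a-x}.
\end{equation}
Each $B_y$ has modulus one on $\partial\Lambda$, a simple zero at $y$, and its only pole in the interior of $\Lambda$. In particular,
\[
G_0(x)=\log\left|\frac{M-ax}{bx}\right|,\qquad G_\infty(x)=\log\frac{|a-x|}b .
\]
Uniformly over $|\zeta|=1$ and $y$ in a compact subset of $\Omega$,
\begin{equation}\label{normal}
G_y(x)=\delta P_y(\zeta)+O(\delta^2)\qquad\text{when }z(x)=(1-\delta)\zeta,\ \ \delta\downarrow0 .
\end{equation}
Also $P_\infty=1$, and $\max_\zeta P_0(\zeta)=P_0(1)=1/M$.

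We use the classical \emph{domination principle} \citep[Chapter 5]{armitage2001}. Let $\sigma$ be a finite positive measure with compact support in $\Omega$, such that $G^\sigma$ is bounded on $\supp\sigma$. If $H\geq0$ is superharmonic on $\Omega$ and $G^\sigma\leq H$ on $\supp\sigma$, then $G^\sigma\leq H$ on $\Omega$.

We treat two cases together:
\[
\begin{array}{lll}
\text{depth case:}&E=\{|x|=\kappa\},&w(x)=0;\\[2pt]
\text{breadth case:}&E=[1/D,M),&w(x)=-\tfrac12\log x .
\end{array}
\]
Since $DM^2>1$, we have $E\subset\Omega$ in both cases. Lemma \ref{estimate} says that $A_g(x)$ can be estimated at $x\in E$ with error $e^{N(s/2+w(x))}$, up to polynomial factors.

Let $\psi=G_0-G_\infty-w$, which is continuous and bounded on $E$, and let
\[
S=\max\Big\{0,\ \sup_\sigma\inf_{x\in\supp\sigma}2\big(\psi(x)-G^\sigma(x)\big)\Big\},
\]
where $\sigma$ ranges over admissible measures with compact support in $E$. The zero measure is not admissible. In the breadth case $S=\sbr$. For $s>0$, the set $E_s=\{x\in E:\psi(x)\geq s/2\}$ is compact, because in the breadth case $\psi(x)\to\frac12\log M<0$ as $x\to M$.

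The points constructed in the next lemma supply both the experiment below the threshold and the noise process above it.

\begin{lemma}\label{fekete}
Fix $s>0$. For each $N$ there are distinct points $x_1,\ldots,x_n\in E_s$, with $0\leq n\leq CN$, such that
\begin{align}
\sum_iG(x,x_i)&\geq N\big(\psi(x)-s/2\big)&&\text{for all }x\in E,\label{add}\\
\sum_{j\neq i}G(x_i,x_j)&\leq N\big(\psi(x_i)-s/2\big)&&\text{for all }i.\label{delete}
\end{align}
\end{lemma}

\pf{Lemma \ref{fekete}}
Maximize
\[
J=N\sum_i\big(\psi(x_i)-s/2\big)-\sum_{i<j}G(x_i,x_j)
\]
over tuples in $E_s$ of any length. The empty tuple has $J=0$. On $E_s$, the kernel $G$ is bounded below by a positive constant, so $J<0$ when $n>CN$. For each $n$ the function $e^J$ is continuous, so a maximizer exists, and its points are distinct. Deleting a point does not raise $J$, which is (\ref{delete}). Adding a point does not raise $J$, which is (\ref{add}) on $E_s$. Outside $E_s$, the right side of (\ref{add}) is negative.\eproof

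\begin{lemma}\label{separate}
If $0<s<S$, then for all large $N$ the points of Lemma \ref{fekete} satisfy
\[
\max_i\ e^{-N(s/2+w(x_i))}|A_g(x_i)|\geq e^{cN}\qquad\text{for every }g\in\mathcal C .
\]
\end{lemma}

\pf{Lemma \ref{separate}}
Consider the rational function
\[
\Phi=(B_\infty/B_0)^N\prod_iB_{x_i}.
\]
It has modulus one on $\partial\Lambda$. In $\Omega$ it has a pole of order $N$ at $0$, a zero of order $N$ at $\infty$, simple zeros at the $x_i$, and no other zeros or poles. On $E$ we have $|B_\infty/B_0|=e^{\psi+w}$, and $|B_y'(y)|=b/(|a-y|^2-b^2)\geq c$. So (\ref{delete}) gives
\begin{equation}\label{derivative}
|\Phi'(x_i)|\geq c\,e^{N(s/2+w(x_i))}.
\end{equation}

Since $s<S$, some admissible $\sigma$ has $G^\sigma\leq\psi-s/2$ on its support. By (\ref{add}) and the domination principle, $G^\sigma\leq N^{-1}\sum_iG_{x_i}$ on $\Omega$. Hence $N^{-1}\log|\Phi|\leq G_0-G_\infty-G^\sigma$. By (\ref{admissible}) and (\ref{normal}), the right side is negative just outside $\Lambda$. We can therefore fix a circle $\Gamma$, centered at $a$ and slightly larger than $\partial\Lambda$, such that $E_s\cup\{0\}$ lies strictly outside $\Gamma$ and
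\begin{equation}\label{small}
|\Phi|\leq e^{-cN}\quad\text{on }\Gamma .
\end{equation}

Take $g\in\mathcal C$ and set $g_j=0$ for $j>T$. Let $L$ be the larger of 1 and the maximum in the statement, and let $\|A_g\|=\max_\Lambda|A_g|$. On the closure of $\Omega$ we have $|F_g|\leq N/b$. The function $R=F_g-A_g$ is $O(x^{-N-1})$ at infinity, and its only pole in $\Omega$ is at $0$ and has order at most $N$. Thus the only poles of $R/\Phi$ in $\Omega$ are simple poles at the $x_i$. By (\ref{derivative}) and $w\geq0$, their residues $\varrho_i$ satisfy $|\varrho_i|\leq CNL$.

It follows that $R/\Phi-\sum_i\varrho_i/(x-x_i)$ is holomorphic on $\Omega$, including infinity. On $\partial\Lambda$ it is bounded by $\|A_g\|+CN^2L$. The maximum principle and (\ref{small}) give
\begin{equation}\label{Rsmall}
|R|\leq e^{-cN}\big(\|A_g\|+CN^2L\big)\quad\text{on }\Gamma .
\end{equation}
Next, $A_g=F_g-R$ is holomorphic inside $\Gamma$. A second use of the maximum principle gives
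\[
\|A_g\|\leq N/b+e^{-cN}\big(\|A_g\|+CN^2L\big),
\]
so $\|A_g\|\leq CN^2L$ for large $N$. Finally,
\[
1=g_0=\frac1{2\pi i}\oint_\Gamma F_g\,dx=\frac1{2\pi i}\oint_\Gamma R\,dx .
\]
With (\ref{Rsmall}), this yields $1\leq CN^2Le^{-cN}$. So $L$ is exponentially large.\eproof

\begin{lemma}\label{camouflage}
If $s>S$, then one can choose $g\in\mathcal C$ for each $T$ so that
\[
\sup_{x\in E}e^{-N(s/2+w(x))}|A_g(x)|+e^{-Ns/2}\max_\Lambda|A_g|\ \to\ 0 .
\]
\end{lemma}

\pf{Lemma \ref{camouflage}}
We show that the minimum of this expression over $\mathcal C$ tends to zero along a further subsequence of any given subsequence. Fix $S<s_1<s_2<s_3<s$.

\emph{Step 1: a function that is small on $E$.} Let $\varepsilon\in(0,1)$ and $N_1=\lfloor(1-\varepsilon)N\rfloor$. Take the points $x_i$ given by Lemma \ref{fekete} for $s_1$ and $N_1$, and let $\Phi=(B_\infty/B_0)^N\prod_iB_{x_i}$. By (\ref{add}),
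\[
\log|\Phi|\leq Nw+N_1s_1/2+(N-N_1)\psi\quad\text{on }E.
\]
Fix $\varepsilon$ so small that $|\Phi|\leq e^{N(s_2/2+w)}$ on $E$ for all large $N$.

\emph{Step 2: failure of admissibility.} Pass to a subsequence along which $N_1^{-1}\sum_i\delta_{x_i}$ converges weakly to a finite measure $\sigma$ on $E_{s_1}$. Any $x\in\supp\sigma$ is a limit of points $x_i$ from these configurations. For each $\ell>0$ the kernel $\min\{G,\ell\}$ is continuous, and the diagonal term contributes only $\ell/N_1$. So (\ref{delete}) gives
\[
\int\min\{G(x,y),\ell\}\,d\sigma(y)\leq\psi(x)-s_1/2 .
\]
Letting $\ell\to\infty$ shows that $G^\sigma\leq\psi-s_1/2$ on $\supp\sigma$. As $s_1>S$, the measure $\sigma$ is not admissible. Consequently, for some $\zeta$ with $|\zeta|=1$,
\begin{equation}\label{strict}
1-P_0(\zeta)+(1-\varepsilon)P^\sigma(\zeta)<0 .
\end{equation}
Indeed, $P^\sigma>0$ if $\sigma\neq0$, and if $\sigma=0$ we can take $\zeta=1$.

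\emph{Step 3: shrinking the disc.} Keep $a$ and the points $x_i$ fixed, and replace $b$ by a slightly smaller $\hat b$ in $\Lambda$, in $z$ and in (\ref{blaschke}). Mark the resulting objects with hats. As $\hat b\uparrow b$, the ratio $\hat B_y(x)/B_y(x)$ tends to one, uniformly over $x$ in the closure of $\Omega$ and $y\in E_{s_1}\cup\{0,\infty\}$. The product $\Phi$ has at most $CN$ factors. So we can fix $\hat b$, independent of $N$, such that
\begin{equation}\label{hatbounds}
|\hat\Phi|\leq e^{N(s_3/2+w)}\ \text{ on }E,\qquad|\hat\Phi|\leq e^{Ns_3/2}\ \text{ on }\partial\Lambda,
\end{equation}
and such that (\ref{strict}) still holds with $\hat P$ in place of $P$.

By (\ref{normal}) for $\hat\Lambda$, there is a point $\lambda$ with $\hat b<|\lambda-a|<b$ at which $\hat G_0-\hat G_\infty-(1-\varepsilon)\hat G^\sigma$ is positive. By weak convergence, this value is the limit of $N^{-1}\log|\hat\Phi(\lambda)|$. Hence $|\hat\Phi(\lambda)|\geq e^{cN}$ for large $N$.

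\emph{Step 4: the sequence $g$.} Let
\[
R(x)=\frac{\hat\Phi(x)}{\hat\Phi(\lambda)\,(x-\lambda)} .
\]
This rational function is $O(x^{-N-1})$ at infinity. It has a pole of order $N$ at $0$ and a simple pole with residue one at $\lambda$. Its other poles are in the interior of $\hat\Lambda$, and $|R|\leq Ce^{-cN}$ on $\partial\hat\Lambda$.

Let $F$ be the sum of the principal parts of $R$ at its poles in $\Lambda$. The Laurent expansion of $F$ about $a$ has the form (\ref{Fg}), with
\begin{equation}\label{gj}
g_j=\frac1{2\pi i}\oint_{\partial\Lambda}R(x)\left(\frac{x-a}b\right)^jdx
=\left(\frac{\lambda-a}b\right)^j+O\!\left(e^{-cN}(\hat b/b)^j\right)
\end{equation}
uniformly in $j\geq0$. The second equality comes from moving the contour to $\partial\hat\Lambda$. In particular $\sum_j|g_j|\leq C$, so $|F|\leq C$ on the closure of $\Omega$.

By partial fractions, $F-R$ is a combination of $x^{-1},\ldots,x^{-N}$. It agrees with $F$ up to $O(x^{-N-1})$, so $F-R=A_g$. By (\ref{hatbounds}),
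\[
|A_g|\leq Ce^{N(s_3/2+w)}\ \text{ on }E,\qquad|A_g|\leq Ce^{Ns_3/2}\ \text{ on }\partial\Lambda .
\]
The second bound extends to $\Lambda$ by the maximum principle.

The sets $E$ and $\Lambda$ and the function $w$ are invariant under conjugation, so the same bounds hold for the sequence $\operatorname{Re}g$. By (\ref{gj}), $\operatorname{Re}g_0\to1$, while $\sup_{j\geq1}|g_j|\leq|\lambda-a|/b+o(1)$ and $|\lambda-a|/b<1$. For large $N$, the vector $(\operatorname{Re}g_j/\operatorname{Re}g_0)_{j\leq T}$ therefore lies in $\mathcal C$. Since $s_3<s$, it has the required property.\eproof

\begin{lemma}\label{closed}
In the depth case, $S=\sd$ and $0<\sd<s_0$.
\end{lemma}

\pf{Lemma \ref{closed}}
Let $U=\Omega\setminus\{|x|\leq\kappa\}$. Let $\mathcal G$ be the Green function of $U$ with pole at infinity, and let $\mathcal H$ be the harmonic function on $U$ that equals 1 on $E$ and 0 on $\partial\Lambda$. With $\partial_n$ the normal derivative into $U$, put
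\[
\gamma=\min_{\partial\Lambda}\frac{\partial_n\mathcal G}{\partial_n\mathcal H}>0 .
\]

\emph{Step 1: $S=2\gamma$.} Define a continuous function $u$ on $\mathbb C\setminus\{0\}$ by
\[
u=\gamma\mathcal H-\mathcal G\ \text{ on }U,\qquad u=0\ \text{ on }\Lambda,\qquad u=\gamma+\log(\kappa/|x|)\ \text{ for }|x|\leq\kappa .
\]
Since $\partial_nu\leq0$ on $\partial\Lambda$, the function $u+\log|x|$ is superharmonic on $\{|x|>\kappa\}$. It is bounded and nonconstant there, and equals $\gamma+\log\kappa$ on $E$. The minimum principle gives
\begin{equation}\label{minorant}
u(x)>\gamma+\log(\kappa/|x|)\quad\text{for }|x|>\kappa .
\end{equation}
At $x=M$, this says that $2\gamma<\log(DM^2)=s_0$.

By (\ref{minorant}), $u$ has a harmonic minorant that touches it along $E$, so $u$ is subharmonic near $E$. The singularities of $G_0-G_\infty-u$ at $0$ and $\infty$ cancel. This function is thus continuous and superharmonic on $\Omega$, harmonic off $E$, and zero on $\partial\Lambda$. By the Riesz decomposition, it equals $G^{\sigma_*}$ for a positive measure $\sigma_*$ on $E$. We have $G^{\sigma_*}=\psi-\gamma$ on $E$. By (\ref{normal}) and the choice of $\gamma$, the function $1-P_0+P^{\sigma_*}$ is nonnegative and vanishes somewhere.

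In the same way $\mathcal H$, extended by 1 inside $E$, equals $G^{\sigma_1}$ for a nonzero positive measure $\sigma_1$ on $E$. For $\varepsilon>0$, the measure $\sigma_*+\varepsilon\sigma_1$ is admissible and has potential $\psi-\gamma+\varepsilon$ on $E$. Hence $S\geq2\gamma$.

If $S>2\gamma$, then some admissible $\sigma$ has $G^\sigma\leq\psi-\gamma=G^{\sigma_*}$ on its support. By domination this inequality between potentials holds on $\Omega$, and (\ref{normal}) gives $P^\sigma\leq P^{\sigma_*}$. This contradicts admissibility.

\emph{Step 2: computing $\gamma$.} Let $y_1<y_2$ be the roots of $ay^2-(M+\kappa^2)y+a\kappa^2$. Then $y_1y_2=\kappa^2$ and $(a-y_1)(a-y_2)=b^2$, so these points are symmetric with respect to both $E$ and $\partial\Lambda$. Comparing their sum with (\ref{ab}) gives
\[
y_1=\kappa e^{-\alpha}=a-be^{\beta},\qquad y_2=\kappa e^{\alpha}=a-be^{-\beta}.
\]
The map $W=(x-y_1)/(y_2-x)$ takes $U$ onto the annulus $e^{-\alpha}<|W|<e^\beta$. It sends $\partial\Lambda$ to the outer circle and $\infty$ to $-1$.

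Use the coordinate $\log W$, which ranges over a strip of width $h$. There $\partial_n\mathcal H=1/h$. The function $\mathcal G$ is the sum of the Green functions of the strip with poles at $(2j+1)\pi i$, $j\in\mathbb Z$. The Poisson kernel of the strip then gives, at $W=e^{\beta+i\vartheta}$,
\begin{equation}\label{ratio}
\frac{\partial_n\mathcal G}{\partial_n\mathcal H}
=\pi\sum_{j\in\mathbb Z}\frac{\sin(\pi\beta/h)}{\cosh\big(\pi(\vartheta-(2j+1)\pi)/h\big)-\cos(\pi\beta/h)} .
\end{equation}

This is even in $\vartheta$, and we claim that it is smallest at $\vartheta=0$. For $\vartheta\in(0,\pi]$, let $W^*$ denote the reflection of $W$ in the line through the origin at angle $\vartheta/2$. On the half of the annulus that contains $-1$, the function $\mathcal G(W)-\mathcal G(W^*)$ is superharmonic with zero boundary values, and so is nonnegative. The point $e^{\beta+i\vartheta}$ lies on the boundary of this half and reflects to $e^\beta$. Taking normal derivatives proves the claim. Setting $\vartheta=0$ in (\ref{ratio}) gives $2\gamma=\sd$.\eproof

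\section{Proofs}\label{app:proofs}

\pf{Proposition \ref{uniform}}
Use two messages with $\mu_{01}=\mu\rho$ and $\mu_{10}=\mu(1-\rho)$, where $\rho$ is uniform on $[0,1]$. Under a uniform cap, the number of messages received is Poisson with mean $\bar n=r\sum_{t\leq\tau}(qD)^t$, regardless of $\omega$ and $\rho$. Each message independently concludes 1 with probability
\[
(1-\eta)\rho+\eta\,\omega,\qquad\text{where}\quad \eta=\frac r{\bar n}\sum_{t\leq\tau}(qD)^t(1-\mu)^t .
\]
The laws of this probability in the two states are within $\eta/(1-\eta)$ in total variation.

If $\bar n\leq\sqrt r$, then no message arrives with probability at least $1-\sqrt r$. Otherwise, for every fixed $t_0$,
\[
\eta\leq(1-\mu)^{t_0}+\sqrt r\sum_{t<t_0}D^t ,
\]
so $\eta\to0$. In both cases, the distance between the laws of the observations vanishes.\eproof

\pf{Proposition \ref{finite}}
Take two messages that flip with probability $\mu$, so that $f_t=\pm M^t$. If $s>\max\{0,\log(DM^2)\}$, then $r\sum_tD^tM^{2t}\to0$. Step 1 of the proof of Lemma \ref{hide} shows that learning is precluded.

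Now let $0<s<s_0$, and put $x_i=1/(q_iD)$. These $2k$ points converge to $1/D<M$ and are at least $1/(DN^2)$ apart. Also $x_i^{-N}/D^N\to1$.

Take any noise process in state 1 and any other, marked with tildes, in state 0. Let $\bar Q=Q\oplus\tilde Q$ and $\xi=(\nu_1,-\tilde\nu_0)$, and let $\bar v$ stack $v$ and $\tilde v$. Then $\xi\bar v=2$. In the maximum row sum norm, $\|\bar Q-aI\|\leq b$. So the characteristic polynomial $\chi$ of $\bar Q$, which has degree at most $2k$, has all its roots in $\Lambda$. Moreover, $\|(xI-\bar Q)^{-1}\|\leq1/(|x-a|-b)$ outside $\Lambda$.

Define $H(x)=\xi\bar Q^N(xI-\bar Q)^{-1}\bar v$. Summing a geometric series gives
\begin{equation}\label{diff}
A_g(x)-A_{\tilde g}(x)=\xi(xI-\bar Q)^{-1}\bar v-x^{-N}H(x).
\end{equation}
For large $N$, Cauchy's formula gives
\[
2=\xi\bar v=\frac1{2\pi i}\oint_{|x-a|=b+1/N}x^{-N}H(x)\,dx .
\]
On this circle, $|x|^{-N}\leq CM^{-N}$ and $|\chi|\geq N^{-2k}$. The function $\chi H$ is a polynomial of degree less than $2k$. Lagrange interpolation at the $x_i$ bounds it on the circle by $CN^{4k}\max_i|H(x_i)|$. Therefore $\max_i|H(x_i)|\geq cN^{-6k}M^N$, and (\ref{diff}) yields
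\[
\max_i|A_g(x_i)-A_{\tilde g}(x_i)|\geq cN^{-6k}(DM)^N-C .
\]

By Lemma \ref{estimate}, each $A_g(x_i)$ is estimated with root mean square error at most $C\sqrt N\,(De^s)^{N/2}$. As $s<\log(DM^2)$, this is exponentially smaller than the separation just obtained. Let the learner guess the state whose set of possible vectors $(A_g(x_i))_i$ is closer to her estimate in the maximum norm. By Chebyshev's inequality, her error probability vanishes uniformly. Finally, $1-q_i^T\leq2kT/N^2\leq2k/N$.\eproof

\pf{Propositions \ref{depth} and \ref{breadth}}
We have $S=\sd$ in the depth case by Lemma \ref{closed}, and $S=\sbr$ in the breadth case by definition.

Suppose that $0<s<S$, and take the $n\leq CN$ points of Lemma \ref{separate}. In the depth case, run the experiment with caps $0,\ldots,T$. In the breadth case, run the experiment with caps $q_i=1/(x_iD)$. Let
\[
X(g)=\Big(e^{-N(s/2+w(x_i))}A_g(x_i)\Big)_{i\leq n}\in\mathbb C^n,
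\]
and give $\mathbb C^n$ the maximum norm. By Lemma \ref{estimate}, there is an estimate $\hat X$, linear in the tallies, with $\mathbb E\|\hat X-X(g)\|\leq CN^3$.

The set $X(\mathcal C)$ is convex, and by Lemma \ref{separate} it is at distance at least $e^{cN}$ from the origin. By the separating hyperplane theorem, some real-linear functional $\ell$ of norm one is at least $e^{cN}$ on it. For every noise process, $\ell(X(g))$ is then at least $e^{cN}$ in state 1 and at most $-e^{cN}$ in state 0. The sign of $\ell(\hat X)$ is a weighted vote. By Markov's inequality, it is wrong with probability at most $CN^3e^{-cN}$.

Suppose next that $s>S$, and take $g$ from Lemma \ref{camouflage}. In the depth case, Parseval's identity on the circle $|x|=\kappa$ gives
\[
r\sum_{t\leq T}D^tf_t^2\leq r\max_E|A_g|^2\to0 .
\]
By part 1 of Lemma \ref{hide}, learning is precluded under all content-blind policies. In the breadth case, $[1/D,1]\subset E\cup\Lambda$, so $\sup_{x\in[1/D,1]}r\,x^TA_g(x)^2\to0$. Part 2 of Lemma \ref{hide} completes the proof.\eproof

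\pf{Proposition \ref{compare}}
Breadth experiments are content-blind, so $\sbr\leq\sd$ follows from Propositions \ref{depth} and \ref{breadth}.

We first show that, in both cases,
\begin{equation}\label{upper}
S\leq\max\Big\{0,\ 2\sup_E\,(\psi-2\mu G_0)\Big\}.
\end{equation}
If this fails, then some admissible $\sigma$ has $G^\sigma\leq2\mu G_0$ on its support, and hence on $\Omega$ by domination. By (\ref{normal}), $P^\sigma(1)\leq2\mu P_0(1)$. Then
\[
1-P_0(1)+P^\sigma(1)\leq1-(1-2\mu)/M=0,
\]
which contradicts admissibility.

\emph{Parts 1 and 2.} In the breadth case, put $y=a-x>b$. Then
\[
\psi-\tfrac12G_0=\tfrac12\log\frac{b\,(M-ax)}{(a-x)^2}=\tfrac12\log\frac{b\,(ay-b^2)}{y^2}<0 .
\]
Also $0<G_0\leq\log(MD/\mu)$ on $E$. So (\ref{upper}) gives
\[
\sbr\leq\max\{1-4\mu,0\}\,\log(MD/\mu).
\]
In particular, $\sbr=0$ at every breadth when $\mu\geq1/4$. In the depth case, $\psi\leq G_0=\frac12\log D+O(1)$ on $E$ as $D\to\infty$, so (\ref{upper}) gives $\sd\leq(1-2\mu)\log D+O(1)$.

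For the lower bounds, fix $\eta\in(2\mu,1)$. Let $\sigma$ have mass $\eta$, spread uniformly over $[1/D,2/D]$ in the breadth case and over $E$ in the depth case. As $D\to\infty$, $P^\sigma\to\eta P_0$ uniformly. Since $1-(1-\eta)/M>0$, the measure $\sigma$ is admissible for large $D$.

Near the origin, $G(x,y)=-\log|x-y|+O(1)$. On the support of $\sigma$ we therefore have $\psi=\frac12\log D+O(1)$ in both cases. There $G^\sigma$ equals $\eta\log D+O(1)$ in the breadth case and $\frac\eta2\log D+O(1)$ in the depth case. Thus
\[
\sbr\geq(1-2\eta)\log D-O(1),\qquad\sd\geq(1-\eta)\log D-O(1).
\]
Letting $\eta\downarrow2\mu$ proves part 2, and with it part 1.

\emph{Part 3.} In the breadth case, take $x\in[M^2,M]$ and put
\[
y=\frac{M-x}{M(1-x)}\in\Big[0,\frac1{1+M}\Big].
\]
Then $G_0=2\operatorname{artanh}y$ and $G_\infty=2\operatorname{artanh}(My)$. Using $1-M^{j-1}\leq j(1-M)$,
\[
MG_0-G_\infty=2M\sum_{j=3,5,\ldots}\frac{1-M^{j-1}}j\,y^j
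\leq2M(1-M)\frac{y^3}{1-y^2}\leq\frac{2(1-M)}{(1+M)(2+M)} .
\]
On the other hand, $w(x)\geq\frac12\log(1/M)\geq(1-M)/(1+M)$, which is strictly larger. So $\psi-2\mu G_0=MG_0-G_\infty-w$ is negative on $[M^2,M]$. This function does not depend on $D$, and by continuity it is negative on $[1/D,M]$ when $\varepsilon$ is small. By (\ref{upper}), $\sbr=0$.

Finally, (\ref{ab}) can be rewritten as
\[
\cosh\alpha-1=\frac{(M-\kappa)(1-\kappa)}{2a\kappa},\qquad\cosh\beta-1=\frac{M^2-\kappa^2}{2ab}.
\]
With $\kappa^2=M^2/(1+\varepsilon)$, this gives
\[
\alpha=b\sqrt{\frac\varepsilon{ab}}\,\big(1+O(\varepsilon)\big),\qquad
\beta=M\sqrt{\frac\varepsilon{ab}}\,\big(1+O(\varepsilon)\big).
\]
Since $b+M=a$, we obtain $1/h=\sqrt{b/(a\varepsilon)}+O(\sqrt\varepsilon)$ and $\beta/h\to1-b/a$. As $h\to0$, the term $j=0$ dominates (\ref{sdepth}). Therefore $\sd\sim8\pi\sin(\pi b/a)\,e^{-\pi^2/h}$, which gives the stated formula.\eproof

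\end{appendices}

\end{document}
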